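# Nested Complete-Data Spaces and EM Convergence Rates: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fessler showed that discarding extraneous complete data cannot slow the asymptotic convergence of an expectation-maximization (EM) algorithm, and that it strictly accelerates convergence if the discarded information matrix is positive definite. The result concerns smooth EM algorithms at a common interior fixed point with positive definite observed information. In this paper we prove it, for arbitrary nested complete-data spaces, from one inequality and the derivative of one identity. As an example, we compare the local rates of two algorithms for positron-emission tomography (PET) at nondegenerate estimates, assuming positive accidental-coincidence rates.

## I. INTRODUCTION

One likelihood can be maximized by many EM algorithms, and their speeds depend on the complete data chosen. Politte and Snyder [1] met this effect in PET, where the smaller of their two complete-data spaces gave the faster algorithm. Fessler explained it by a comparison theorem [2, Theorem 2], announced without proof and developed with Clinthorne and Rogers in [3].

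The statistical route to this theorem has four parts. Fisher-information identities give the Jacobian of the EM map [4]. A matrix argument places its eigenvalues in $[0,1)$ [5]. A data-processing inequality orders the two information matrices [6]. A second matrix argument transfers that order to the rates [2, Lemma 1], [7]. See [8, Section 5] for nested spaces, and [9] for a recent account of the first two parts. The shortest earlier route we know, and the closest to ours, is Lange's analysis of surrogate functions [10], [11]. It obtains the Jacobian from the tangency of the surrogate to the likelihood, and compares rates through a generalized Rayleigh quotient.

We borrow the tangency idea and shorten the argument around it. The measurements are treated as the smallest complete-data space, so that one inequality supplies every statistical fact needed. The observed information, which the two algorithms share, is scaled to the identity, so that no comparison lemma remains to be proved.

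## II. THEORY

Let $\mathbf y$ be the observed value of $\mathbf Y$, with log-likelihood $L(\theta)$, $\theta\in\mathcal D\subset\mathbb R^n$. A random vector $\mathbf X$ is *complete data* if $\mathbf Y$ is a function of it. Define

$$Q_{\mathbf X}(\phi;\theta)=E\{\log f_{\mathbf X}(\mathbf X;\phi)\mid \mathbf Y=\mathbf y;\theta\}.$$

The EM algorithm iterates the map $G$ that sends $\theta$ to the maximizer of $Q_{\mathbf X}(\cdot\,;\theta)$. The choice $\mathbf X=\mathbf Y$ is allowed, and gives $Q_{\mathbf Y}(\phi;\theta)=L(\phi)$. As in [2], [4], densities and conditional densities are taken with respect to measures that do not depend on the parameter.

We write $\nabla^{10}$ and $\nabla^{20}$ for the gradient and Hessian in the first argument, and $\preceq$ for the nonnegative definite order. At a fixed point $\theta^*$ of $G$, set

$$\mathbf L=-\nabla^2L(\theta^*),\qquad \mathbf Q=-\nabla^{20}Q(\theta^*;\theta^*),\qquad \mathbf J=\nabla G(\theta^*).$$

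Following [2], we measure the asymptotic rate by the spectral radius $\rho$ of $\mathbf J$, smaller being faster. At an interior fixed point where $G$ is differentiable and $\rho<1$, this is the root-convergence factor of the iteration [12, p. 301].

We make explicit the smoothness that is tacit in [2]. Call an algorithm *smooth* if $\nabla L$ and $\nabla^{10}Q$ exist near $\theta^*$ and $(\theta^*,\theta^*)$ respectively, and are differentiable at those points. Then $\mathbf L$ and $\mathbf Q$ are symmetric. Section IV shows that the theorem is false without some such convention.

**Theorem 1:** *Let $G_{\rm A}$ and $G_{\rm B}$ be smooth EM algorithms for complete data $\mathbf X_{\rm A}$ and $\mathbf X_{\rm B}$. Suppose that (i) $\mathbf X_{\rm B}$ is a function of $\mathbf X_{\rm A}$, (ii) both maps are differentiable at a common fixed point $\theta^*\in\operatorname{int}\mathcal D$, (iii) each satisfies $\nabla^{10}Q(G(\theta);\theta)=\mathbf 0$ near $\theta^*$, and (iv) $\mathbf L$ is positive definite. Then*

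$$\rho_{\rm B}\le\rho_{\rm A}<1,$$

*and $\rho_{\rm B}<\rho_{\rm A}$ if $\mathbf N=\mathbf Q_{\rm A}-\mathbf Q_{\rm B}$ is positive definite.*

*Proof:* By (iv), we may choose linear coordinates in which $\mathbf L=\mathbf I$. This changes neither the eigenvalues of a Jacobian nor the definiteness of a Hessian.

Let $(\mathbf U,\mathbf V)$ be either $(\mathbf Y,\mathbf X_{\rm B})$ or $(\mathbf X_{\rm B},\mathbf X_{\rm A})$. For $\phi,\theta$ near $\theta^*$, put $W=f(\mathbf V|\mathbf U;\phi)/f(\mathbf V|\mathbf U;\theta)$. A conditional density integrates to one, so $E\{W\mid\mathbf U;\theta\}\le1$. Since $f_{\mathbf V}=f_{\mathbf U}\,f(\mathbf V|\mathbf U)$ and $\mathbf Y$ is a function of $\mathbf U$,

$$(Q_{\mathbf V}-Q_{\mathbf U})(\phi;\theta)-(Q_{\mathbf V}-Q_{\mathbf U})(\theta;\theta)=E\{\log W\mid\mathbf y;\theta\}\le E\{W-1\mid\mathbf y;\theta\}\le0. \tag{1}$$

Thus $Q_{\rm B}-L$ and $Q_{\rm A}-Q_{\rm B}$, as functions of $\phi$, have local maxima at $\phi=\theta$. Their Hessians there are nonpositive definite, so taking $\theta=\theta^*$ gives

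$$\mathbf I\preceq\mathbf Q_{\rm B}\preceq\mathbf Q_{\rm A}. \tag{2}$$

Their gradients there vanish, so by (iii) each algorithm satisfies

$$\nabla L(\theta)=\nabla^{10}Q(\theta;\theta)-\nabla^{10}Q(G(\theta);\theta). \tag{3}$$

Differentiate (3) at $\theta^*$. The derivatives in the second argument cancel, leaving $\mathbf I=\mathbf Q(\mathbf I-\mathbf J)$. The eigenvalues of $\mathbf J$ are therefore $1-1/q$, where $q$ ranges over the eigenvalues of the symmetric matrix $\mathbf Q$. By (2) every $q\ge1$, so

$$\rho=1-\frac{1}{\max_{\|\mathbf v\|=1}\mathbf v'\mathbf Q\mathbf v}<1. \tag{4}$$

By (2), the maximum in (4) is at least as large for A as for B, and it is strictly larger if $\mathbf N$ is positive definite. ∎

Theorem 2 of [2] is the case $\mathbf X_{\rm A}=[\mathbf X_{\rm B}',\mathbf X_{\rm o}']'$ with $f_{\rm A}(\mathbf x_{\rm A}|\mathbf y;\theta)=f_{\rm B}(\mathbf x_{\rm B}|\mathbf y;\theta)f_{\rm o}(\mathbf x_{\rm o};\theta)$. There $Q_{\rm A}-Q_{\rm B}=E\{\log f_{\rm o}(\mathbf X_{\rm o};\phi);\theta\}$, so $\mathbf N$ is the Fisher information of the extraneous data, in its Hessian form. Our weak and strict inequalities are the two senses of "faster" given by Lemma 1 of [2].

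Strict inequality cannot hold unconditionally, since the algorithms coincide when $f_{\rm o}$ does not depend on $\theta$. In fact, (4) shows that $\rho_{\rm A}=\rho_{\rm B}$ exactly when $\mathbf N\mathbf v=\mathbf 0$ for some eigenvector $\mathbf v$ of $\mathbf J_{\rm A}$ with eigenvalue $\rho_{\rm A}$. Such a vector makes the two maxima in (4) equal. Conversely, if they are equal, a maximizer $\mathbf v$ for B is also a maximizer for A and has $\mathbf v'\mathbf N\mathbf v=0$, whence $\mathbf N\mathbf v=\mathbf 0$.

## III. PET RECONSTRUCTION

Consider independent counts

$$y_d\sim\text{Poisson}\Big(\sum_jp_{dj}\lambda_j+r_d\Big),$$

with known $p_{dj}\ge0$, accidental-coincidence rates $r_d>0$, and detection probabilities $a_j=\sum_dp_{dj}\in(0,1)$. The complete data for the ML-IB algorithm of [1] divide each count among the voxels and the accidental coincidences. Those for ML-IA also include the undetected emissions, which are independent Poisson variables with means $(1-a_j)\lambda_j$.

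Let $w_j=a_j$ for ML-IB and $w_j=1$ for ML-IA. Omitting terms of $Q$ that are free of $\phi$, we have

$$Q(\phi;\lambda)=\sum_j\big[\lambda_j(w_j+\partial_jL(\lambda))\log\phi_j-w_j\phi_j\big],\qquad G_j(\lambda)=\lambda_j\Big(1+\frac{\partial_jL(\lambda)}{w_j}\Big).$$

PET estimates often have zero components. As in the scalar analysis of [2], we use $r_d>0$ to extend both maps to an open neighborhood of the estimate, and we measure their rates there.

**Corollary 1:** *In this model, let $\hat\lambda$ maximize $L$ over $\lambda\ge0$, and let $S=\{j:\hat\lambda_j>0\}$. Suppose $\hat\lambda$ is nondegenerate, meaning that (i) the $S\times S$ block of $-\nabla^2L(\hat\lambda)$ is positive definite, and (ii) $\partial_jL(\hat\lambda)<0$ for $j\notin S$. Then $\rho_{\rm IB}<\rho_{\rm IA}<1$ at $\hat\lambda$.*

*Proof:* Since $\partial_jL(\hat\lambda)=0$ on $S$, both maps fix $\hat\lambda$. For $j\notin S$, row $j$ of $\mathbf J$ vanishes except for its diagonal entry $1+\partial_jL(\hat\lambda)/w_j$. The spectrum of $\mathbf J$ thus consists of these entries and the spectrum of the $S\times S$ block. For $j\notin S$ we have $-a_j\le\partial_jL(\hat\lambda)<0$, so

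$$0\le1+\partial_jL(\hat\lambda)/a_j<1+\partial_jL(\hat\lambda)<1.$$

If $S$ is nonempty, the $S\times S$ block is the Jacobian of the same algorithm with the other voxels deleted. Theorem 1 applies to that smaller model, with $\mathbf N=\operatorname{diag}\{(1-a_j)/\hat\lambda_j\}_{j\in S}$ positive definite. ∎

## IV. DISCUSSION

The proof of Theorem 1 never differentiates under an integral or identifies a Hessian with the covariance of a score. Inequality (1), which is the usual argument for EM monotonicity [4], gives at once the tangency, the ordering of the information matrices, and the exclusion of negative eigenvalues.

Relative to the surrogate-function route [10], [11], there are two further savings. Differentiating (3) removes the implicit-function step and the separate evaluation of the mixed derivative of $Q$. Scaling $\mathbf L$ to the identity removes the generalized eigenvalue problem. That scaling is a standard device, equivalent to symmetrizing by a matrix square root, and (4) is the classical rate formula in these coordinates. Our contribution is the shorter derivation, not these ingredients.

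Smoothness jointly in the two arguments of $Q$ cannot simply be omitted. Let $Y,Z\sim N(\theta,1)$ be independent, with $y=0$ and $\mathbf X_{\rm B}=(Y,Z)$, so that $G_{\rm B}(\theta)=\theta/2$. Adjoin an independent bivariate normal $\mathbf X_{\rm o}$ with identity covariance and mean

$$\epsilon\theta\,\big(\cos(c\log|\theta|),\ \sin(c\log|\theta|)\big),\qquad c=\pi/\log2,$$

taken to be zero at $\theta=0$. Up to an additive constant,

$$Q_{\rm A}(t\theta;\theta)=-\tfrac12\theta^2\big[t^2+(t-1)^2+\epsilon^2k(t)\big],\qquad k(t)=t^2+1-2t\cos(c\log|t|)\ge0.$$

Since $k$ is smooth near $1/2$ and $k'(1/2)=3$, for small $\epsilon>0$ the bracket has a unique minimizer $t_\epsilon\in(0,1/2)$. Also $Q_{\rm A}(\phi;0)=-(1+\epsilon^2/2)\phi^2$ up to a constant. Hence $G_{\rm A}(\theta)=t_\epsilon\theta$ for all $\theta$. Conditions (i)–(iv) of Theorem 1 hold at $\theta^*=0$, the data $\mathbf X_{\rm o}$ are extraneous, and $\mathbf N=\epsilon^2>0$. Nevertheless $\rho_{\rm A}<\rho_{\rm B}$.

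Finally, subtracting the same twice differentiable penalty from $L$, $Q_{\rm A}$ and $Q_{\rm B}$ leaves (1) unchanged. The proof therefore covers penalized EM whenever the hypotheses hold for the penalized functions. It does not cover generalized EM steps that merely increase $Q$, since these need not satisfy (3).
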